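\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{model}{Model}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\title{The Critical Window for Recovering Sparse Nonnegative Weights from Gaussian Rank-One Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $s$-sparse nonnegative weights by nonnegative least-squares from a noiseless mixture of $N$ matrices $a_ia_i^*$. The vectors $a_i\in\C^n$ are independent and standard Gaussian (or uniform on a sphere), and $N/n^2$ converges to a limit in $(1,\infty)$. We determine the shape and the exact width of the phase transition. For a fixed support, the probability of recovery is $\Phi((s_n-s)/(\varsigma n))+o(1)$ uniformly in $s$. Here $\Phi$ is the normal distribution function, $\varsigma$ is explicit, and $s_n$ is the sparsity at which the probability crosses $1/2$. With probability tending to one, the same curve gives the fraction of supports recovered by a single draw of the vectors. We also show that $s_n$ lies on the Donoho--Tanner curve up to $O(n^{2-c})$, although we do not locate it to the precision of the window. The proof rests on a central limit theorem for the value of an unregularized random linear program.
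\end{abstract}

\section{Introduction}

Sparse recovery by convex programming changes abruptly from success to failure as the sparsity of an $N$-dimensional signal grows. One would like to know where this transition occurs, how wide it is, and what shape it has. For matrices with iid.\ Gaussian entries there are answers to all three questions. The location for nonnegative signals is the Donoho--Tanner curve \cite{DT05}. The width is $O(\sqrt N)$ \cite{ALMT}, and inside this window the success probability follows a normal distribution function \cite{GNP}. The last two results rely on integral geometry and need a rotation invariant nullspace.

Experiments in \cite{DT09} found the same location, and a window of the same order, for many other ensembles. Universality of the location has since been proved for independent entries \cite{BLM,OT}; see \cite{DSL,Proj} for work on structured matrices. These results do not resolve the scale $\sqrt N$. Apart from sign-symmetric problems that admit an exact counting formula \cite{DT10}, we know of no sparse recovery transition whose window has been determined without rotation invariance.

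Here we determine it for mixtures of Gaussian rank-one matrices, which arise in covariance matching. Each column of the measurement matrix then has $n^2$ real entries but is generated by only $2n$ random numbers. The nullspace is neither rotation invariant nor sign-symmetric.

\section{Main Results}

We observe $Y=\A(x)$ for an unknown $x\in\R^N_{\geq0}$ and solve the \emph{nonnegative least-squares} (NNLS) problem
\begin{equation}\label{eq:nnls}
 \min_{z\geq0}\norm{\A(z)-Y}_{\mathrm F}.
\end{equation}

\begin{model}\label{model}
The vectors $a_1,\dots,a_N\in\C^n$ have iid.\ standard complex Gaussian entries, $A_i:=a_ia_i^*$ and $\A(x):=\sum_ix_iA_i$. As $n\to\infty$, the ratio $N/n^2$ converges to a limit in $(1,\infty)$.
\end{model}

Since $\tr A_i>0$, the program \eqref{eq:nnls} needs no regularizer \cite{KJ}. It recovers all $s$-sparse weights robustly once $s\lesssim n^2/\log^2(eN/n^2)$. This was shown in \cite{FHJC} for spherical vectors and by Jaensch and Jung \cite{JJ} for subgaussian ones. The experiments in \cite{JJ} and \cite{CSLY} show a narrow transition, which these bounds do not describe. Luo, Ma, Xu and Wang \cite{LMXW} computed its location under a universality conjecture. For the related problem of fitting an ellipsoid to random points, first-order thresholds are proved in \cite{BM,KS}.

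\begin{defi}
A set $S\subseteq[N]$ is \emph{recoverable} if every $x\geq0$ with support $S$ is the unique solution of \eqref{eq:nnls} for $Y=\A(x)$. Equivalently, $\ker\A$ meets the cone
$\mathcal C:=\{h\in\R^N: h_i\geq0\text{ for }i\notin S\}$
only in $0$.
\end{defi}

Subsets of recoverable sets are recoverable. The property does not depend on the lengths $\norm{a_i}_2$, so our results also hold for vectors uniform on a sphere. Let $P_n(s)$ be the probability that a given set of size $s$ is recoverable, and let $s_n:=\max\{s:P_n(s)\geq1/2\}$.

Let $g$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Put $M_0(y):=\PP[g>y]$ and $M_k(y):=\E(g-y)_+^k$. Define $\mu>0$ by
\[
 \frac N{n^2}=1+\frac{\mu\Phi(\mu)}{\varphi(\mu)},
\]
and set
\begin{equation}\label{eq:const}
 M_-:=\E(\mu-g)_+^2,\qquad
 \rho:=\frac{M_1(\mu)}{\varphi(\mu)},\qquad
 \varsigma^2:=\frac{\mu}{\varphi(\mu)}\cdot\frac{M_2(\mu)}{M_-}.
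\end{equation}

\begin{thm}\label{thm:window}
In Model \ref{model},
\[
 \max_{0\leq s\leq N}\Bigl|P_n(s)-\Phi\Bigl(\frac{s_n-s}{\varsigma n}\Bigr)\Bigr|\longrightarrow0,
\]
and $s_n=\rho n^2+O(n^{2-c})$ for an absolute constant $c>0$.
\end{thm}

Thus the largest $s$ for which $\{1,\dots,s\}$ is recoverable is asymptotically normal around $s_n$, on the scale $\varsigma n$. The number $\rho$ is the Donoho--Tanner threshold, so the second assertion confirms the prediction of \cite{LMXW} for this model. Our second result says that the whole curve is already present in a single draw of the vectors.

\begin{thm}\label{thm:fixed}
In Model \ref{model}, let $Q_n(s)$ be the fraction of the $\binom Ns$ sets of size $s$ that are recoverable. Then, in probability,
\[
 \max_{0\leq s\leq N}\Bigl|Q_n(s)-\Phi\Bigl(\frac{s_n-s}{\varsigma n}\Bigr)\Bigr|\longrightarrow0.
\]
\end{thm}

The error in our formula for $s_n$ is larger than the window. We do not claim that $s_n$ can be replaced by $\rho n^2$ inside $\Phi$, and a correction of order $n$ may well be present. We also do not treat general subgaussian vectors.

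Both theorems are proved in Section \ref{sec:exact}. Recovery is decided by the sign of the value of a linear program. We compute the effect of one vector $a_i$ on this value up to $o(1/N)$ and then apply the martingale central limit theorem. The program has no strong convexity, and our smoothing may change its value by far more than its fluctuations. We therefore compare the two programs through their \emph{solutions}, which determine the gradient of the value.

Several ingredients are borrowed. Section \ref{sec:smooth} uses the leave-one-out method of El Karoui \cite{EK}. Conditioning on active constraints is familiar from random sampling in optimization \cite{GW}. Proposition \ref{prop:dual} adapts Milman's proof of Dvoretzky's theorem \cite{MS}, and it ends with a nullspace property obtained from \cite{ALPT} as in \cite{JJ}. Expressing a variance through partially resampled copies is an idea also used in \cite{Cha}.

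\subsection{Motivating Application}

In covariance-based activity detection \cite{FHJC,CSLY}, $a_i$ is the pilot sequence of device $i$ and $x_i$ is its received power. In the limit of many antennas, a receiver that knows the noise level observes $\A(x)$. The pilots are drawn once, while the active set changes from slot to slot. For a uniformly random active set, Theorem \ref{thm:fixed} shows that a typical codebook identifies
\[
 s_n-\varsigma n\,\Phi^{-1}(1-\varepsilon)+o(n)
\]
devices at a fixed outage probability $\varepsilon$, and no more. For $N=2n^2$ one finds $\rho\approx0.558$ and $\varsigma\approx0.53$. The success rate then falls from $99\%$ to $1\%$ as about $2.5\,n$ devices are added.

\section{The Recovery Margin via a Smoothed Program}\label{sec:smooth}

We write $\norm\cdot_2$ for Euclidean and Frobenius norms and $\norm\cdot_o$ for the operator norm. Constants $c,C>0$ may depend on $\lim N/n^2$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. We write $\xi\prec x$, or $\xi=O_\prec(x)$, if $|\xi|\leq N^\epsilon x$ w.o.p.\ for every $\epsilon>0$. Estimates on random quantities are meant w.o.p.\ unless stated otherwise. The standard bounds of Appendix \ref{app:conc} are used throughout.

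Set $\delta:=n^2/N$ and $p_*:=\rho\delta$. Integration by parts gives
\begin{equation}\label{eq:rec}
 M_1=\varphi-yM_0,\qquad M_{k+1}=kM_{k-1}-yM_k\quad(k\geq1).
\end{equation}
It follows that
\begin{equation}\label{eq:crit}
 \delta=p_*+(1-p_*)M_0(\mu),\qquad p_*\mu=(1-p_*)M_1(\mu),\qquad \frac{1-p_*}\delta=\frac\mu{\varphi(\mu)}.
\end{equation}

Let $\lambda:=N^{-c_0}$. A quantity is \emph{negligible} if it is $O_\prec(\lambda^{-C}N^{-c})$ with absolute exponents that do not depend on $c_0$. We fix $c_0>0$ so small that the finitely many such bounds below are all $O(\lambda^{10})$. From now on $S$ is a deterministic set of size $s=pN$ with
\begin{equation}\label{eq:range}
 |p-p_*|\leq\sqrt\lambda .
\end{equation}
All estimates are uniform in $S$.

Let $\mathcal H_0$ be the space of traceless Hermitian matrices. Put $b_i:=\norm{a_i}_2^2/n$ and $X_i:=A_i-b_i\Id$. Then $X_i$ is centered and isotropic in $\mathcal H_0$. Write $\X h:=\sum_ih_iX_i$, $\chi_i:=1_{i\notin S}$ and $V_i:=(X_i,-\chi_i)$. For $w=(Z,t)$ in the $n^2$-dimensional space $\mathcal H_0\times\R$, define
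\[
 W:=Z-\Id/n,\qquad r_i(w):=\scp{V_i}w-b_i=a_i^*Wa_i-\chi_it .
\]
Decorations of $w$ carry over to $Z$, $t$ and $W$. The projection $\Pi$ onto $\mathcal C$ acts coordinatewise, by $\pi_i(x)=x$ for $i\in S$ and $\pi_i(x)=x_+$ otherwise. Our linear program is
\begin{equation}\label{eq:LP}
 \min\{t:\ \Pi r(w)=0\}.
\end{equation}
It asks for a Hermitian $W$ of trace $-1$ with $a_i^*Wa_i=0$ on $S$ and $a_i^*Wa_i\leq t$ off $S$.

To smooth it, define $\ell_i$ by $\ell_i(0)=\ell_i'(0)=0$ and
\[
 \lambda\ell_i''(x)=1\quad(i\in S),\qquad \lambda\ell_i''(x)=\min\{1,x_+/\lambda^{10}\}\quad(i\notin S).
\]
Then $|\lambda\ell_i'-\pi_i|\leq\lambda^{10}$. From here on, $w=(Z,t)$ denotes the minimizer of
\[
 G(w'):=Nt'+\tfrac12\lambda N\norm{w'}_2^2+\sum_i\ell_i(r_i(w')).
\]
With $u_i:=r_i(w)$ and $h_i:=\ell_i'(u_i)$, stationarity reads
\begin{equation}\label{eq:kkt}
 \X h=-\lambda NZ,\qquad \sum_{i\notin S}h_i=N(1+\lambda t).
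\end{equation}
Let $G^J$ be the objective without the terms $i\in J$, and let $w^J$ be its minimizer. We abbreviate $w^i:=w^{\{i\}}$ and $v_i:=r_i(w^i)$. Comparison with $w'=0$ shows that all these minimizers have norm at most $C/\lambda$.

\subsection{Leaving Out Vectors}

Put $\theta_i:=\lambda\ell_i''(u_i)\in[0,1]$ and
\[
 K:=\sum_i\theta_iV_iV_i^{\mathsf T},\quad x_\gamma:=\tr(K+\gamma N)^{-1},\quad \tau:=\lambda x_{\lambda^2},\quad \nu:=\tau+\lambda .
\]
Since $0\preceq K\preceq CN$, we have $c\lambda\leq\tau\leq1/\lambda$.

\begin{lem}\label{lem:loo}
We have $h_i\prec\lambda^{-2}$, and $\norm{w-w^J}_2$ is negligible for $|J|\leq Cn^{3/2}$. Moreover,
\begin{equation}\label{eq:cav}
 u_i=v_i-\tau h_i+O(\lambda^{10}),\qquad \nu h_i=\pi_i(v_i)+O(\lambda^{10}),
\end{equation}
and for each deterministic $\gamma\in[\lambda^2,1]$,
\begin{equation}\label{eq:trace}
 \delta=\gamma x_\gamma+\frac1N\sum_i\frac{\theta_ix_\gamma}{1+\theta_ix_\gamma}+O(\lambda^{10}).
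\end{equation}
\end{lem}

\begin{proof}
We have $\nabla G^J(w)=-\sum_{i\in J}h_iV_i$, so strong convexity gives
\begin{equation}\label{eq:move}
 \norm{w-w^J}_2\leq C\norm{h_J}_2/(\lambda\sqrt N).
\end{equation}
For $J=\{i\}$, monotonicity of the gradient gives $h_i(u_i-v_i)\leq0$. A nonzero $h_i$ has the sign of $u_i$, so $|h_i|\leq|v_i|/\lambda\prec\lambda^{-2}$. This proves the first two claims.

Write $H:=\nabla^2G^i(w^i)=(K^i+\lambda^2N)/\lambda$, which is independent of $a_i$. Let $\bar w:=w^i-h_iH^{-1}V_i$. For $j\neq i$, independence gives $\scp{V_j}{\bar w-w^i}\prec\lambda^{-3}N^{-1/2}$. As $\ell_j''$ is $\lambda^{-11}$-Lipschitz,
\[
 \nabla G^i(\bar w)=-h_iV_i+\sum_{j\neq i}e_jV_j,\qquad e_j\prec\lambda^{-17}/N .
\]
The last sum has norm $O_\prec(\lambda^{-17})$, and therefore $\norm{w-\bar w}_2\prec\lambda^{-18}/N$.

Consequently $u_i-v_i+h_i\scp{V_i}{H^{-1}V_i}$ is negligible. So are $\scp{V_j}{w-w^i}$ for $j\neq i$ and, in turn, $\norm{K-\theta_iV_iV_i^{\mathsf T}-K^i}_o/N$. By the resolvent identity and \eqref{eq:quad}, both
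\[
 \scp{V_i}{(K^i+\gamma N)^{-1}V_i}\quad\text{and}\quad\scp{V_i}{(K-\theta_iV_iV_i^{\mathsf T}+\gamma N)^{-1}V_i}
\]
differ negligibly from $x_\gamma$. Here we used that a rank-one update changes the trace of the inverse by at most $1/(\gamma N)$.

The case $\gamma=\lambda^2$ gives the first formula in \eqref{eq:cav}. The second follows from $\lambda h_i=\pi_i(u_i)+O(\lambda^{10})$ by distinguishing the sign of $u_i$. Finally, \eqref{eq:trace} is the Sherman--Morrison formula applied to each term of $n^2=\tr[(K+\gamma N)(K+\gamma N)^{-1}]$.
\end{proof}

\begin{lem}\label{lem:gauss}
The norm $\norm Z_o$ is negligible. Let $\sigma:=\norm Z_2$. For deterministic $\lambda^{-3}$-Lipschitz functions $f_i$, the following is negligible as well:
\[
 \frac1N\sum_i\bigl(f_i(v_i)-\E_gf_i(\sigma g-1-\chi_it)\bigr).
\]
\end{lem}

\begin{proof}
Let $\mathcal G$ be the event that $\norm\X_o\leq C\sqrt N$, $\norm w_2\leq C/\lambda$ and $\norm h_\infty\leq\lambda^{-3}$. If two configurations in $\mathcal G$ differ in at most $d:=4\sqrt{Nn}$ vectors, then by \eqref{eq:move} their minimizers are within $\zeta:=C\lambda^{-4}\sqrt{d/N}$ of each other.

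Fix a unit vector $z\in\C^n$. By unitary invariance and $\tr Z=0$, the event $\mathcal G\cap\{|z^*Zz|\leq\zeta\}$ has probability at least $1/2$. Its Hamming distance from $\mathcal G\cap\{|z^*Zz|>2\zeta\}$ exceeds $d$. By the bounded differences inequality \cite{BLMbook}, the product of the probabilities of two such events is at most $e^{-d^2/N}=e^{-16n}$. A union bound over a $1/4$-net of size $9^{2n}$ gives $\norm Z_o\leq4\zeta$.

Now partition $[N]$ into blocks $J$ of size of order $n^{3/2}$. For $i\in J$, the vector $w^i-w^J$ is independent of $a_i$ and has negligible norm.Hence $v_i-r_i(w^J)$ is negligible. Given $w^J$, the variables $r_i(w^J)$, $i\in J$, are independent, so the average over the block concentrates. By Lemma \ref{lem:normal}(a), their laws are within negligible Wasserstein distance of $\mathcal N(-1-\chi_it^J,\norm{Z^J}_2^2)$. It remains to replace $w^J$ by $w$.
\end{proof}

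Since $v_i\prec1/\lambda$, truncation extends the lemma to $f_i=\pi_i^2$.

\subsection{The Scalar Parameters}

For $p$ near $p_*$ define $y(p)>0$ and $t(p)$ by
\[
 M_0(y(p))=\frac{\delta-p}{1-p},\qquad 1+t(p)=\Bigl(\frac{p\,y(p)}{(1-p)M_1(y(p))}\Bigr)^{1/2}.
\]
By \eqref{eq:crit}, $y(p_*)=\mu$ and $t(p_*)=0$. Since $y(\cdot)$ increases and $M_1$ decreases, the derivative of $t(\cdot)$ is at least $c$.

\begin{lem}\label{lem:param}
We have $t=t(p)+O(\lambda)$, $\sigma=1/\mu+O(\sqrt\lambda)$ and $\nu=p_*+O(\sqrt\lambda)$. In particular $\norm w_2\leq C$, $\norm h_2\leq C\sqrt N$ and $h_i\prec1$. Furthermore $\gamma x_\gamma\leq C\sqrt\gamma$ for $\gamma\in[\lambda^2,1]$.
\end{lem}

\begin{proof}
Let $\kappa:=\tau/\nu\in[c,1]$. Take the inner product of the first equation in \eqref{eq:kkt} with $Z$. Insert $\scp{X_i}Z=u_i+b_i+\chi_it$ and \eqref{eq:cav}, and apply Lemma \ref{lem:gauss}. With $d_i:=\pi_i(\sigma g-1-\chi_it)$ this gives
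\[
 \frac1N\sum_i\E_g[\sigma g\,d_i-\kappa d_i^2]=-\lambda\nu\sigma^2+O(\lambda).
\]
Here $\E_g[\sigma gd_i]\leq\sigma^2$, and $\E_gd_i^2\geq1$ on $S$. Hence $\sigma\geq c$.

By \eqref{eq:cav}, for $i\notin S$ we have $\theta_i=1$ if $v_i\geq\lambda$ and $\theta_i=0$ if $v_i\leq-\lambda$. Only $O(\lambda N)$ indices lie in between. Put $y:=(1+t)/\sigma$. The second equation in \eqref{eq:kkt}, equation \eqref{eq:trace} at $\gamma=\lambda^2$, and the last display now yield
\begin{align}
 (1-p)\sigma M_1(y)&=\nu(1+\lambda t)+O(\lambda),\label{eq:e1}\\
 \kappa[p+(1-p)M_0(y)]+\lambda\tau&=\delta+O(\lambda),\label{eq:e2}\\
 \kappa^2[p+p\sigma^{-2}+(1-p)M_2(y)]&=\delta+O(\lambda).\label{eq:e3}
\end{align}
By \eqref{eq:e3}, $y\geq-C$.

Suppose that $\sigma\to\infty$ along a sequence of solutions, and pass to limits of the other parameters. By \eqref{eq:crit} the limits satisfy $p<\delta<(1+p)/2$. There are three cases.
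\begin{itemize}
\item If $y\leq0$, then \eqref{eq:e1} and $|\lambda t|\leq C$ force $\nu\to\infty$. So $\kappa=1$, and \eqref{eq:e3} gives $\delta\geq(1+p)/2$.
\item If $0<y<\infty$, then $M_2(y)<M_0(y)$, so \eqref{eq:e2} and \eqref{eq:e3} are incompatible.
\item If $y=\infty$, then \eqref{eq:e3} gives $\delta\leq p$.
\end{itemize}
Each case is a contradiction, so $\sigma\leq C$.

It follows that $t\geq-C$. Next, \eqref{eq:e1} gives $\nu\leq C$, then \eqref{eq:e2} gives $y\leq C$, and then \eqref{eq:e1} gives $\nu\geq c$. Thus $\kappa=1-O(\lambda)$. The equations reduce to $y=y(p)+O(\lambda)$, $p\sigma^{-2}=(1-p)yM_1(y)+O(\lambda)$ and $\nu=(1-p)\sigma M_1(y)+O(\lambda)$. With \eqref{eq:crit} and \eqref{eq:range}, these give the stated values.

Finally, at least $(\delta-C\lambda)N$ of the $\theta_i$ equal one. So \eqref{eq:trace} implies $\gamma x_\gamma\leq C\lambda+1/x_\gamma$, which gives the last claim.
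\end{proof}

Consider now a second problem, marked by a tilde. Its support $\tilde S$ also satisfies \eqref{eq:range}. It shares the vectors $a_i$, $i\in I$, with the first problem, and its other vectors are independent copies. Assume that the four classes into which $S$ and $\tilde S$ divide $[N]$ have limiting proportions. Assume also that $I$ contains a fraction $\alpha<1$ of each class, up to $o(N)$ elements. For standard normal variables $g,\tilde g$ with correlation $q$, let
\[
 \Gamma(q):=\lim\frac1N\sum_i\E[\pi_i(g-\mu)\,\tilde\pi_i(\tilde g-\mu)].
\]
In limiting formulas, $\delta,\mu,p_*$ stand for their limits.

\begin{lem}\label{lem:overlap}
The equation $\delta q=\alpha\Gamma(q)$ has a unique solution $q(\alpha)\in[-1,1]$, and $\mu^2\scp Z{\tilde Z}\to q(\alpha)$ in probability.
\end{lem}

\begin{proof}
By \eqref{eq:kkt}, $\sum_i\nu h_i\scp{X_i}{\tilde Z}=o(N)$. Remove a block $J$ from both problems, as in Lemma \ref{lem:gauss}. For $i\in J$, up to $O_\prec(\lambda)$,
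\[
 \nu h_i=\pi_i(r_i(w^J)),\qquad
 \scp{X_i}{\tilde Z}=\scp{X_i}{\tilde Z^J}-1_{i\in I}\,\tilde\pi_i(\tilde r_i(\tilde w^J)).
\]
The second formula follows from \eqref{eq:cav} if $i\in I$, and from independence otherwise. Apply the law of large numbers and Lemma \ref{lem:normal}(a) to the pairs $(\scp{X_i}{Z^J},\scp{X_i}{\tilde Z^J})$. For $q:=\scp Z{\tilde Z}/(\sigma\tilde\sigma)$ we obtain $\delta q-\alpha\Gamma(q)\to0$. Here we used $\E[\pi_i(g-\mu)\tilde g]=q\,\E\pi_i'(g-\mu)$ and \eqref{eq:crit}.

By Gaussian integration by parts, $\Gamma'(q)$ is the average of $\E[\pi_i'(g-\mu)\tilde\pi_i'(\tilde g-\mu)]$, which lies in $[0,\delta]$. Hence $\delta q-\alpha\Gamma(q)$ is continuous and strictly increasing, and the claim follows.
\end{proof}

\section{The Exact Linear Program}\label{sec:exact}

Choose a constant $R$ such that $\norm w_2\leq R-3$ and $\norm h_2\leq R\sqrt N/2$ w.o.p. Define
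\[
 f(w'):=t'+\frac R{\sqrt N}\norm{\Pi r(w')}_2,\qquad F:=\min_{\norm{w'}_2\leq R}f(w').
\]
Then $NF$ is the saddle value of $\mathcal L(w',h'):=Nt'+\scp{h'}{r(w')}$ over $\norm{w'}_2\leq R$ and $h'\in\mathcal C$ with $\norm{h'}_2\leq R\sqrt N$. Let $(\hat w,\hat h)$ be the saddle point of least norm.

The function $F$ is locally Lipschitz in the vectors $a_i$. The moments of $F$, of its gradient and of the smoothed solutions are polynomially bounded. Complements of events that hold w.o.p.\ can therefore be ignored in expectations. We fix
\[
 \eta:=\lambda^{1/3},\qquad\omega:=\eta^{1/50}.
\]

\subsection{The Primal Solution}

\begin{prop}\label{prop:primal}
W.o.p., $F=t+O(\lambda)$, and every $w'$ with $\norm{w'}_2\leq R$ and $f(w')\leq t+\eta$ satisfies $\norm{w'-w}_2<\omega$.
\end{prop}

\begin{proof}
\emph{Step 1: active constraints stay nearly tight.}
Write $r':=r(w')=\Pi r'-r'_-$, where $r'_-\geq0$ is supported off $S$. By \eqref{eq:kkt},
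\[
 Nt'+\scp h{r'}=Nt+\scp hu-\lambda N\scp w{w'-w}\geq N(t-C\lambda).
\]
Therefore
\[
 Nf(w')\geq N(t-C\lambda)+\tfrac12R\sqrt N\norm{\Pi r'}_2+\scp h{r'_-}.
\]
Since $\norm{\Pi u}_2\leq C\lambda\sqrt N$, also $f(w)\leq t+C\lambda$. This proves $F=t+O(\lambda)$.

If the second claim fails, convexity provides a $w'$ with $f(w')\leq t+\eta$ for which $\Delta:=w'-w$ has norm $\omega$. Then
\begin{equation}\label{eq:near}
 \norm{\Pi r'}_2\leq C\eta\sqrt N,\qquad\scp h{r'_-}\leq C\eta N,\qquad|t'-t|\leq C\eta .
\end{equation}
Let $T:=S\cup\{i:u_i>0\}$. By Lemma \ref{lem:gauss}, $|T^c|\geq cN$, and at most $C\sqrt\eta N$ indices in $T\setminus S$ have $h_i<\sqrt\eta$. Using Cauchy--Schwarz on these indices and \eqref{eq:near} on the rest of $T$, we find that $\Delta$ belongs to
\[
 \mathcal D:=\Bigl\{\Delta=(D,d):\ \norm\Delta_2=\omega,\ |d|\leq C\eta,\ \sum_{i\in T}|\scp{V_i}\Delta|\leq C\eta^{1/4}N\Bigr\}.
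\]

Condition on $T$ and $(a_i)_{i\in T}$. These determine $w=w^{T^c}$, $K$ and $\mathcal D$, and we may assume that they satisfy the estimates proved so far. The only condition imposed on the other vectors is $r_j(w)\leq0$. They are therefore iid., with the Gaussian law conditioned on this event, whose probability is $\Phi(\mu)+o(1)\geq1/3$. We show that each $\Delta\in\mathcal D$ violates many of their constraints.

\emph{Step 2: a fixed direction.}
Fix $\Delta=(D,d)\in\mathcal D$ and put $B:=D/\omega$. We claim that, for an unconditioned $a_j$ with $j\notin S$ and a constant $c_1\in(0,1)$,
\begin{equation}\label{eq:anti}
 \PP\bigl[-c_1\omega\leq r_j(w)\leq0,\ \scp{X_j}B\geq2c_1\bigr]\geq c\omega .
\end{equation}
Let $P$ be the spectral projection of $B$ for $[-\lambda,\lambda]$. Its corank is at most $\lambda^{-2}$. Put $B_0:=B(\Id-P)$, $B_1:=PZP$, $B_2:=BP$ and $q_l:=a_j^*B_la_j-\tr B_l$. Then $\scp{X_j}B=q_0+q_2$, and $q_0$ is independent of $(q_1,q_2)$. By Lemma \ref{lem:gauss}, $\norm{Z-B_1}_2$ is negligible, and hence so is $r_j(w)-(q_1-1-t)$.

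Write $B_2=\beta B_1+B_3$ with $B_3\perp B_1$. The matrix $\bar X:=s^{-1}\sum_{i\in S}X_i$ satisfies $\norm{\bar X}_o\leq C/\sqrt n$, $\scp{\bar X}Z=1+o(1)$ and $\scp{\bar X}B=o(1)$. As $B_0$ has rank at most $\lambda^{-2}$, also $\scp{\bar X}{B_2}=o(1)$. It follows that $|\beta|\leq C\norm{B_3}_2+o(1)$. In particular $\norm{B_0}_2+\norm{B_3}_2\geq c$.

By Lemma \ref{lem:normal}(a), $(q_1,q_2)$ is within Wasserstein distance $C\sqrt\lambda$ of a Gaussian pair. For that pair, $q_2=\beta q_1+\norm{B_3}_2\,g$ with $g$ independent of $q_1$. By the Paley--Zygmund inequality, $q_0\geq c\norm{B_0}_2$ with probability at least $c$. With probability at least $c$, moreover, $g$ exceeds a large constant. On these two events, $q_0+q_2\geq3c_1$ whenever $|q_1|\leq2$. Independently, $q_1-1-t$ falls in the middle third of $[-c_1\omega,0]$ with probability at least $c\omega$. A $C/\omega$-Lipschitz test function transfers this to \eqref{eq:anti}, because $\sqrt\lambda=o(\omega^2)$.

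Under the conditional law we thus have
\begin{equation}\label{eq:mean}
 \E(u_j+\scp{V_j}\Delta)_+\geq c\omega^2\qquad(j\notin T).
\end{equation}

\emph{Step 3: all directions.}
Let $\xi:=\sum_{j\notin T}\epsilon_jV_j$ with independent signs $\epsilon_j$. For fixed $z$, each $L^m$-norm of $\scp\xi z$ is at most $C_m\sqrt N\norm z_2$. Put $\gamma:=\eta^{1/5}$ and $\mathcal R:=(K+\gamma N)^{-1}$. Then
\[
 \scp\xi\Delta=\scp{\gamma N\mathcal R\xi}\Delta+\sum_{i\in T}\theta_i\scp\xi{\mathcal RV_i}\scp{V_i}\Delta .
\]
By Lemma \ref{lem:param}, $\tr(\gamma N\mathcal R)^2\leq\gamma Nx_\gamma\leq C\sqrt\gamma N$. So $\norm{\gamma N\mathcal R\xi}_2\prec\gamma^{1/4}N$, while $\scp\xi{\mathcal RV_i}\prec1/\gamma$. Hence $\sup_{\mathcal D}|\scp\xi\Delta|\prec\eta^{1/20}N$, and the same bound holds in every $L^m$.

By symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}, this also bounds the deviation of $\sum_{j\notin T}(u_j+\scp{V_j}\Delta)_+$ from its mean, uniformly over $\mathcal D$. By \eqref{eq:mean}, the sum is w.o.p.\ at least $c\eta^{1/25}N$ for every $\Delta\in\mathcal D$. But \eqref{eq:near} bounds it by $C\eta N$, a contradiction.
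\end{proof}

In particular, $\hat w$ is interior to its ball. Therefore
\begin{equation}\label{eq:kkt2}
 \X\hat h=0,\qquad\sum_{i\notin S}\hat h_i=N .
\end{equation}

\subsection{The Dual Solution and the Nullspace Property}

We shall see that, on a small random block of coordinates, the dual objective is essentially a linear function plus a function of the Euclidean norm. This fixes the direction of $\hat h$, and \eqref{eq:kkt2} fixes its length.

\begin{prop}\label{prop:dual}
We have $\norm{\hat h-h}_2\prec\omega^{1/4}\sqrt N$.
\end{prop}

\begin{proof}
Let $k:=n^{3/2}$ and $L:=\omega^{-1/2}$. Split $\hat h=\hat h^\flat+\hat h^\sharp$, where $\hat h^\flat$ keeps the entries of modulus at most $L$. Then $\norm{\hat h^\sharp}_1\leq R^2N/L$.

Put each index into a set $J$ with probability $k/N$, independently of everything else. By Bernstein's inequality, $|J|=(1+o(1))k$ and
\begin{equation}\label{eq:sample}
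 \norm{\hat h_J^\sharp}_1\prec k/L,\qquad\norm{\hat h_J^\flat}_2^2\leq Ck,\qquad\sum_{i\in J}z_i=\frac kN\sum_iz_i+O_\prec(L\sqrt k).
\end{equation}
The last relation holds for any $z$ independent of $J$ with $\norm z_\infty\prec L$. Let $v^J:=(r_i(w^J))_{i\in J}$. By Section \ref{sec:smooth}, $\norm{v^J}_\infty\prec1$, $\norm{\Pi v^J}_2^2\geq ck$, and $\nu h_J=\Pi v^J+O(\lambda^{10})$ entrywise.

\emph{Step 1: the dual objective on the block.}
For $0\leq\vartheta\leq R\sqrt N$ and $M\in\mathcal H_0$, define
\[
 \psi_\vartheta(M):=\min_{\norm{w'-w^J}_2\leq2\omega}\bigl\{Nt'+\vartheta\norm{(\Pi r(w'))_{J^c}}_2+\scp M{Z'-Z^J}\bigr\}.
\]
This function is concave, $2\omega$-Lipschitz and independent of $(a_i)_{i\in J}$. The ball in its definition contains $\hat w$ and lies in the ball of radius $R$.

Take $\vartheta:=\norm{\hat h_{J^c}}_2$. Since $\mathcal L(w',\hat h)\geq NF$ on the ball,
\begin{equation}\label{eq:up}
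 NF\leq\scp{\hat h_J}{v^J}+\psi_\vartheta(\X\hat h_J)+2\omega\norm{\hat h_J}_1 .
\end{equation}
Conversely, let $z\in\mathcal C$ be supported on $J$ with $\norm z_2\leq\norm{\hat h_J}_2$. Evaluating at $w'=\hat w$ and using $\vartheta^2+\norm z_2^2\leq R^2N$, we get
\begin{equation}\label{eq:down}
 NF\geq\scp z{v^J}+\psi_\vartheta(\X z)-2\omega\norm z_1 .
\end{equation}

\emph{Step 2: it is nearly radial.}
Let $\Xi$ be standard Gaussian in $\mathcal H_0$, and put $\bar\psi_\vartheta(y,M):=\E_\Xi\psi_\vartheta(y\Xi+M)$. We claim that
\begin{equation}\label{eq:radial}
 \psi_\vartheta(\X z+\X z')=\bar\psi_\vartheta(\norm z_2,\X z')+O_\prec(\omega Lk).
\end{equation}
The claim is uniform over all $\vartheta$ and all disjointly supported $z,z'\in\R^J$ with $\norm z_\infty\leq L$ and $\norm{z'}_2\leq R\sqrt N$.

Fix these parameters and condition on all vectors outside the support of $z$. By Lemma \ref{lem:normal}(b), the mean of the left side is within $2\omega Lk$ of $\bar\psi_\vartheta$. Regard the left side as a function of the matrix whose columns are the remaining $a_i$. On the set where this matrix has operator norm at most $2\sqrt k$, the function is $C\omega L\sqrt k$-Lipschitz.

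Extend it to all matrices with the same Lipschitz constant. This changes its mean by $o(1)$, since the complement of the set has probability at most $e^{-ck}$. By Gaussian concentration, the extension deviates from its mean by $\omega Lk\log N$ with probability at most $2e^{-ck\log^2N}$. A grid of mesh $N^{-10}$ for $(\vartheta,z,z')$ has $e^{O(k\log N)}$ points. The operator norm bound holds w.o.p.\ for the whole block, and then for all its submatrices. A union bound and rounding to the grid prove \eqref{eq:radial}.

The function $\bar\psi_\vartheta(y,\cdot)$ has a supergradient at $0$ that has norm at most $2\omega$ and is independent of $(a_i)_{i\in J}$. Its inner product with each $X_i$, $i\in J$, is $O_\prec(\omega)$. Using a grid for $\vartheta$ and $y\leq R\sqrt N$, we obtain uniformly
\begin{equation}\label{eq:spike}
 \bar\psi_\vartheta(y,\X z')\leq\bar\psi_\vartheta(y,0)+O_\prec(\omega\norm{z'}_1+1).
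\end{equation}

\emph{Step 3: conclusion.}
Choose $z:=\beta\,\Pi v^J$ with $\beta\geq0$ such that $\norm z_2=\norm{\hat h_J^\flat}_2$. Then $\beta\leq C$ and $\norm z_\infty\leq L$. Insert \eqref{eq:radial} and \eqref{eq:spike} into \eqref{eq:up} and \eqref{eq:down}. The two terms $\bar\psi_\vartheta(\norm z_2,0)$ cancel, and \eqref{eq:sample} leaves
\[
 \scp{z-\hat h_J^\flat}{v^J}\leq O_\prec(\sqrt\omega\,k).
\]
We have $\scp z{v^J}=\scp z{\Pi v^J}$ and $\scp{\hat h_J^\flat}{v^J}\leq\scp{\hat h_J^\flat}{\Pi v^J}$. Hence
\[
 \norm{z-\hat h_J^\flat}_2^2=2\beta\scp{z-\hat h_J^\flat}{\Pi v^J}\prec\sqrt\omega\,k,
\]
and so $\norm{\hat h_J^\flat-\beta\nu h_J}_1\prec\omega^{1/4}k$.

By \eqref{eq:kkt}, \eqref{eq:kkt2} and \eqref{eq:sample}, both $\hat h^\flat$ and $h$ sum to $k+O_\prec(k/L)$ over $J\setminus S$. Thus $\beta\nu=1+O_\prec(\omega^{1/4})$. Applying \eqref{eq:sample} to the entries $|\hat h_i^\flat-h_i|$ gives $\norm{\hat h-h}_1\prec\omega^{1/4}N$. Finally $\norm{\X(\hat h-h)}_2\leq C\lambda N$, and the nullspace inequality \eqref{eq:nsp} turns the $\ell^1$-bound into the claim.
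\end{proof}

\begin{prop}\label{prop:sign}
W.o.p., the saddle point is unique, $F$ is the value of \eqref{eq:LP}, and $S$ is recoverable if and only if $F<0$.
\end{prop}

\begin{proof}
Both norm constraints are inactive at $(\hat w,\hat h)$, so this is an optimal primal--dual pair for \eqref{eq:LP}.

A nonzero polynomial in $a_i$ is almost surely nonzero. Adding one vector at a time, we see that almost surely any $n^2-1$ of the $X_i$ are linearly independent. So are the vectors $(A_i,-\chi_i)$ over any set of at most $n^2+1$ indices that contains $S$.
The first fact and \eqref{eq:kkt2} show that each dual solution has at least $n^2$ nonzero entries. The second shows that each feasible point has at most $n^2$ tight constraints. By complementary slackness, all these index sets coincide for optimal solutions. The common set determines $\hat h$ and $(\hat W,\hat t)$ up to scalars, which are fixed by \eqref{eq:kkt2} and $\tr\hat W=-1$. Since the set of saddle points is convex, it is a single point.

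Suppose $F<0$. Pairing with $\hat W$ shows that each element of $\ker\A\cap\mathcal C$ is supported on $S$. By linear independence it is zero.

Conversely, suppose that $S$ is recoverable and $F\geq0$. By Motzkin's theorem of the alternative, there is a Hermitian $W_0$ with $a_i^*W_0a_i=0$ on $S$ and $a_i^*W_0a_i<0$ off $S$. Its trace $\beta$ is nonnegative, for otherwise a multiple of $W_0$ would be feasible in \eqref{eq:LP} with negative value.

The matrix $D:=W_0+\beta\hat W$ is traceless. By Lemma \ref{lem:gauss} and Proposition \ref{prop:primal}, at least $cN$ indices have $a_i^*\hat Wa_i\leq-c$. For these, $\scp{X_i}D<-c\beta$. Hence $D\neq0$ and $\norm D_2\geq c\beta$. The point $\hat w+(D,\beta F)/\norm D_2$ is feasible for \eqref{eq:LP}. Its value is at most $CF\leq C\sqrt\lambda\leq t+\eta$, and its distance from $\hat w$ lies in $[1,2]$. This contradicts Proposition \ref{prop:primal}.
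\end{proof}

\subsection{The Influence of a Single Vector}

Let $F^i$ be defined like $F$, but without the $i$th residual. Put $\xi_i:=\pi_i(v_i)^2/(2p_*)$. We write $\E_i$ for integration over $a_i$ alone.

\begin{prop}\label{prop:influence}
We have $\max_i\E\,|N(F-F^i)-\xi_i|^2\to0$.
\end{prop}

\begin{proof}
Where the saddle point is unique, the envelope theorem gives $\nabla_{a_i}(NF)=2\hat h_i\hat Wa_i$. Also
\[
 \nabla_{a_i}\xi_i=2p_*^{-1}\pi_i(v_i)W^ia_i .
\]
By \eqref{eq:cav}, \eqref{eq:move} and Lemma \ref{lem:param}, this is within $O_\prec(\sqrt\lambda)$ of $2h_iWa_i$. Since $\sum_iA_i\preceq CN\Id$, Cauchy--Schwarz and Propositions \ref{prop:primal} and \ref{prop:dual} give
\[
 \frac1N\sum_i\norm{\hat h_i\hat Wa_i-h_iWa_i}_2\leq C\frac{\norm{\hat h-h}_2}{\sqrt N}+C\norm{\hat w-w}_2\prec\omega^{1/4}.
\]
The indices are exchangeable within $S$ and within $S^c$. Hence $e_i:=N(F-F^i)-\xi_i$ satisfies $\E\norm{\nabla_{a_i}e_i}_2\to0$. The Gaussian $L^1$-Poincar\'e inequality, $\E|e-\E e|\leq C\,\E\norm{\nabla e}_2$, now yields
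\begin{equation}\label{eq:poinc}
 \E|e_i-\E_ie_i|\to0 .
\end{equation}

Let $\hat v_i$ be the value of $r_i$ at the least-norm minimizer defining $F^i$. This minimizer is independent of $a_i$ and has norm at most $R$. So all conditional moments of $\hat v_i$ are bounded. Evaluating $\mathcal L(\cdot,\hat h)$ at this minimizer gives
\begin{equation}\label{eq:dom}
 0\leq N(F-F^i)\leq\hat h_i\hat v_i\leq|v_i\hat v_i|/p_*+|\hat h_i-\pi_i(v_i)/p_*|\,|\hat v_i| .
\end{equation}
The last term tends to zero in $L^2$, by Proposition \ref{prop:dual}, exchangeability and $\hat v_i\prec1$. Thus $e_i^2$ is uniformly integrable.

It remains to show that $\E_ie_i\to0$ in probability. Fix a small $\epsilon>0$ and condition on the other vectors. W.o.p., the event $\{|v_i|\leq\epsilon,\ |\hat v_i|\leq\epsilon^{-1/2}\}$ has conditional probability at least $c\epsilon$, by Lemma \ref{lem:normal}(a) and the fourth moment of $\hat v_i$. On this event, \eqref{eq:dom} gives $|e_i|\leq C\sqrt\epsilon$ up to a term that vanishes in $L^2$. Integrating over the event and using \eqref{eq:poinc}, we find $|\E_ie_i|\leq C\sqrt\epsilon+o(1)$ in probability. Now let $\epsilon\to0$.
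\end{proof}

\begin{prop}\label{prop:clt}
Let $\Lambda:=1/(2p_*\mu^2)$. Then $\sqrt N(F-\E F)$ converges in law to a centered normal variable with variance
\[
 \Lambda^2(1-p_*)M_2(\mu)M_- .
\]
Let $\tilde F$ belong to the same vectors and to a second support that satisfies \eqref{eq:range} and $|S\cap\tilde S|=p_*^2N+o(N)$. Then the two normalized values converge jointly to independent limits.
\end{prop}

\begin{proof}
We treat the cases $\tilde S=S$ and $|S\cap\tilde S|=p_*^2N+o(N)$ together. Order the indices so that $[i]$ contains a fraction $i/N$ of each of the four classes, up to $o(N)$ elements. Let $\mathcal F_i$ be generated by $a_1,\dots,a_i$.

The variable $F^i$ does not depend on $a_i$. Proposition \ref{prop:influence} and the orthogonality of martingale differences therefore give
\[
 \sqrt N(F-\E F)=\frac1{\sqrt N}\sum_iD_i+o_{L^2}(1),\qquad D_i:=\E[\xi_i-\E_i\xi_i\mid\mathcal F_i].
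\]
The same holds for $\tilde F$. The differences $D_i$ have bounded fourth moments, and
\[
 \E[D_i\tilde D_i\mid\mathcal F_{i-1}]=\E[\Cov_i(\xi_i,\tilde\xi_i)\mid\mathcal F_{i-1}].
\]
On the right, $\Cov_i$ is the covariance over $a_i$, and $\tilde\xi_i$ is computed with independent copies of $a_{i+1},\dots,a_N$.

Let $i/N\to\alpha<1$. By Lemmas \ref{lem:overlap} and \ref{lem:normal}(a), the conditional law of $(\mu v_i,\mu\tilde v_i)$ tends in probability to that of $(g-\mu,\tilde g-\mu)$ with correlation $q(\alpha)$. As moments are bounded, the predictable covariation converges in probability to $\Lambda^2\int_0^1\Psi(q(\alpha))\,d\alpha$, where
\[
 \Psi(q):=\lim\frac1N\sum_i\Cov\bigl(\pi_i(g-\mu)^2,\tilde\pi_i(\tilde g-\mu)^2\bigr).
\]
Note that $\Psi(0)=0$ and $\Psi'=4\Gamma$. The martingale central limit theorem \cite[Corollary 3.1]{HH} gives joint normality, and it remains to evaluate the integral.

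If $|S\cap\tilde S|=p_*^2N+o(N)$, then \eqref{eq:crit} gives $\Gamma(0)=((1-p_*)M_1(\mu)-p_*\mu)^2=0$. So $q(\alpha)=0$, and the covariance vanishes.

If $\tilde S=S$, then \eqref{eq:rec} and \eqref{eq:crit} give $\Gamma(1)=p_*(1+\mu^2)+(1-p_*)M_2(\mu)=\delta$. Moreover $\Gamma'<\delta$ on $[0,1)$. Hence $\alpha=\delta q/\Gamma(q)$ increases from $0$ to $1$ on $[0,1]$. Integration by parts yields
\[
 \int_0^1\Psi(q(\alpha))\,d\alpha=\Psi(1)-\int_0^1\frac{\delta q}{\Gamma(q)}\,4\Gamma(q)\,dq=\Psi(1)-2\delta .
\]
With all $M_k$ evaluated at $\mu$, we have
\[
 \Psi(1)=p_*(2+4\mu^2)+(1-p_*)(M_4-M_2^2),\qquad M_4=(3+\mu^2)M_2-2\mu M_1 .
\]
Using $(1-p_*)M_1=p_*\mu$, we obtain $\Psi(1)-2\delta=(1-p_*)M_2(1+\mu^2-M_2)$. The last factor equals $M_-$.
\end{proof}

\subsection{Proof of the Main Results for Model \ref{model}}

\begin{proof}[Proof of Theorem \ref{thm:window}]
For $s$ in the range \eqref{eq:range}, let $m_s:=\E F$ for a support of size $s$. By Lemma \ref{lem:param} and Proposition \ref{prop:primal}, $m_s=t(s/N)+O(\lambda)$. So the first $s_0$ in this range with $m_{s_0}\geq0$ satisfies $s_0=\rho n^2+O(\lambda N)$.

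The supports $[s]$ and $[s+1]$ have the same $F^{s+1}$. Applying Proposition \ref{prop:influence} to both gives, uniformly in $s$,
\[
 N(m_{s+1}-m_s)\to\Lambda\,\E\bigl[(g-\mu)^2-(g-\mu)_+^2\bigr]=\Lambda M_- .
\]
Hence $\sqrt N\,m_s\to x\Lambda M_-$ for $s=s_0+\lfloor x\sqrt N\rfloor$ and fixed $x\in\R$. By Propositions \ref{prop:sign} and \ref{prop:clt},
\[
 P_n(s)=\PP[F<0]+o(1)\longrightarrow\Phi\Bigl(-x\sqrt{\frac{M_-}{(1-p_*)M_2(\mu)}}\Bigr).
\]
By \eqref{eq:const} and \eqref{eq:crit}, $N(1-p_*)M_2(\mu)/M_-=\varsigma^2n^2$. Since $P_n$ is monotone and the limit is continuous, $P_n(s)=\Phi((s_0-s)/(\varsigma n))+o(1)$ uniformly over all $s$. In particular $s_n=s_0+o(n)$, which proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $s=s_n+\lfloor xn\rfloor$, and let $S,\tilde S$ be independent uniform sets of size $s$. Then $\E Q_n(s)=P_n(s)$, and $\E Q_n(s)^2$ is the probability that both sets are recoverable. With probability tending to one, $|S\cap\tilde S|=p_*^2N+o(N)$. Propositions \ref{prop:sign} and \ref{prop:clt} therefore give $\E Q_n(s)^2=P_n(s)^2+o(1)$.

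So $Q_n(s)-P_n(s)\to0$ in probability for each $x$. Subsets of recoverable sets are recoverable, so $Q_n$ is nonincreasing. Convergence on finite grids of values $x$ thus implies uniform convergence.
\end{proof}

\begin{appendices}

\section{Concentration and Restricted Isometry}\label{app:conc}

For Hermitian $B$, the variable $a_i^*Ba_i-\tr B$ is a weighted sum of independent centered exponential variables. It has variance $\norm B_2^2$ and subexponential norm at most $C\norm B_2$. Hence $b_i-1\prec n^{-1/2}$, and $\scp{V_i}z\prec\norm z_2$ whenever $z$ is independent of $a_i$.

For an operator $\mathcal K$ on $\mathcal H_0\times\R$ that is independent of $a_i$,
\begin{equation}\label{eq:quad}
 \scp{V_i}{\mathcal KV_i}-\tr\mathcal K\prec n^{3/2}\norm{\mathcal K}_o .
\end{equation}
Indeed, the mean of the left side is at most $\norm{\mathcal K}_o$ in modulus. Its gradient in $a_i$ has norm at most $C\norm{\mathcal K}_o(1+\norm{a_i}_2^3)$. The Poincar\'e inequality bounds the variance, and hypercontractivity for polynomials of degree four bounds all higher moments.

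The standard bounds on singular values of Gaussian matrices give $\norm{|J|^{-1}\sum_{i\in J}A_i-\Id}_o\leq C\sqrt{n/|J|}$ w.o.p.\ for each fixed $J$ with $|J|\geq n$.

We also use the following form of \cite[Theorem 3.3]{ALPT}. Let $X_1,\dots,X_N\in\R^m$ be independent, with bounded subexponential norms and $\E\norm{X_i}_2^2=m$. Let $l\leq\min\{m,N\}$. Then the restricted isometry constant of order $l$ of $m^{-1/2}(X_1|\cdots|X_N)$ is at most
\[
 C\sqrt{l/m}\,\log\bigl(eN/(l\sqrt{l/m})\bigr)+1/4,
\]
except with probability $Ce^{-c\sqrt l}+2\PP[\max_i|\norm{X_i}_2^2/m-1|\geq1/4]$.

In our case $m=n^2-1$ and $\norm{X_i}_2^2=(1-1/n)\norm{a_i}_2^4$. For $l=\lfloor cN\rfloor$ with $c$ small, the constant is w.o.p.\ at most $1/2$. Split a vector into blocks of $l$ coordinates of decreasing modulus. This gives, simultaneously for all $z\in\R^N$,
\begin{equation}\label{eq:nsp}
 \norm{\X z}_2\leq C\sqrt N\norm z_2,\qquad\norm z_2\leq\frac C{\sqrt N}\bigl(\norm z_1+\norm{\X z}_2\bigr).
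\end{equation}
The first bound also holds for $\sum_iz_iV_i$.

\section{Normal Approximation of Quadratic Forms}

\begin{lem}\label{lem:normal}
The following bounds hold in the Wasserstein distance $W_1$.
\begin{itemize}
\item[(a)] Let $B_1,B_2$ be Hermitian with $\norm{B_j}_2\leq D$ and $\norm{B_j}_o\leq\zeta$. Then $(a_1^*B_ja_1-\tr B_j)_{j=1,2}$ is within $C\sqrt{D\zeta}$ of the centered Gaussian vector with covariance $(\scp{B_j}{B_l})_{j,l}$.
\item[(b)] For fixed $z\in\R^N$, the matrix $\X z$ is within $n^{3/2}\norm z_\infty$ of $\norm z_2\,\Xi$, where $\Xi$ is standard Gaussian in $\mathcal H_0$.
\end{itemize}
\end{lem}

\begin{proof}
For $q_j:=a_1^*B_ja_1-\tr B_j$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
 \E[q_jf(q)]=\sum_l\E[\re(a_1^*B_jB_la_1)\,\partial_lf(q)].
\end{equation}
The coefficient $\re(a_1^*B_jB_la_1)$ has mean $\scp{B_j}{B_l}$ and standard deviation at most $\norm{B_jB_l}_2\leq D\zeta$. Let $\bar q$ be an independent copy of the Gaussian vector. Differentiating $\E f(\sqrt y\,q+\sqrt{1-y}\,\bar q)$ in $y$ yields $|\E f(q)-\E f(\bar q)|\leq CD\zeta\sup\norm{\nabla^2f}_o$. Mollifying a Lipschitz function at scale $\sqrt{D\zeta}$ proves (a).

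For (b) assume $\norm z_2=1$. By \eqref{eq:stein}, $\X z$ has a Stein kernel, namely the conditional expectation of the form $(Z,Z')\mapsto\re\tr(BZZ')$ with $B:=\sum_iz_i^2A_i$. Its mean squared Hilbert--Schmidt distance from the identity is at most
\[
 n\,\E\norm{B-\Id}_2^2=n^3\sum_iz_i^4\leq n^3\norm z_\infty^2 .
\]
By \cite[Proposition 3.1]{LNP}, this quantity bounds the squared distance $W_2$ from the standard Gaussian law.
\end{proof}

\end{appendices}

\end{document}
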